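# The Exact Regret of Allocating a Divisible Resource

Claude

*Autonomous unpublished manuscript*

**Abstract.** One unit of a divisible resource is split among $K$ arms in every period. An arm that receives the amount $a$ pays $a\mu_i+Z_i(a)$, where $\mu_i$ is unknown. For sub-Gaussian noise $a^b\xi$, Chen and Li (2023) showed that the regret is logarithmic when $b\le 1/2$ and bounded when $b>1/2$. We find the law behind this transition. Let $\Delta_i$ be the gap of arm $i$ and $J_i(a)$ the Fisher information of $Z_i(a)$. For noise with a general scale function and for Lévy noise, under a regularity condition, the optimal regret is

$$(1+o(1))\sum_{i:\Delta_i>0}\frac{2}{\Delta_i}\sum_{t=1}^T\frac1{J_i(1/t)}+O(1).$$

When the noise is symmetric, one policy attains this value without knowing its law, scale or tails. For Lévy noise, only the Brownian part contributes to the coefficient of $\log T$. The optimal regret is bounded exactly when no suboptimal arm has a Brownian part and their Lévy measures satisfy $\int_{|x|\le1}x^2\log(1/|x|)\,\nu_i(dx)<\infty$. Intermediate rates such as $\log\log T$ also occur.

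**Keywords:** divisible resources, multi-armed bandits, Fisher information, Lévy processes, bounded regret

## 1. Introduction

We begin with three allocation problems that differ in their noise.

**Example 1 (Machine Time).** A plant divides each shift among several recipes. The output of a recipe fluctuates because of many tiny disturbances, so its noise is close to a Brownian motion run for the allocated time.

**Example 2 (Underwriting).** An insurer divides its capacity among lines of business. It knows the law of the claims but must learn the net margin of each line. The noise consists of jumps.

**Example 3 (Trading).** A desk divides the day among strategies and records their daily profits. The fluctuations are roughly symmetric. Their tails are unknown, as is the way they shrink with the allocated time.

In each example, a doubtful arm can be watched by giving it a very small share. How much this saves depends on the noise at small allocations.

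Chen and Li (2023) introduced this question for rewards $a\mu_i+a^b\xi$ with sub-Gaussian $\xi$ and known $b$. They found that the regret drops from order $\log T$ to a constant as $b$ crosses $1/2$. One of their motivations is stable Lévy noise, which their theorems do not cover: a sub-Gaussian Lévy process has no jumps (Sato, 1999, Section 26). Yet Lévy noise is the natural model here, since it arises whenever disjoint portions of the resource produce independent, identically behaved rewards. Their work leaves open which property of the noise removes the logarithm, what lies between the two regimes, and whether the noise must be known.

This paper answers these questions. First, we prove that the optimal regret is asymptotically

$$\sum_{i:\Delta_i>0}\frac2{\Delta_i}\Lambda_i(T),\qquad \Lambda_i(T)=\sum_{t=1}^T\frac1{J_i(1/t)}.\tag{1}$$

The factor $\sigma^2\log T$ in the formula of Lai and Robbins (1985) is replaced by the sum of the Cramér–Rao bounds at the allocations $1,1/2,\dots,1/T$. For symmetric noise, the policy attaining (1) needs no input other than $K$.

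Second, we evaluate the sum for Lévy noise with Brownian variance $\sigma^2$ and Lévy measure $\nu$. Up to a factor $1+o(1)$ and an additive constant, it equals

$$\sigma^2\log T+\int_{|x|\le1}x^2\log\min\{T,x^{-2}\}\,\nu(dx).\tag{2}$$

This gives a necessary and sufficient condition for bounded regret. The lower bound rests on a sharp estimate of the divergence between an infinitely divisible law and its translate. Table 1 lists some consequences.

**Table 1.** Optimal regret due to one arm with gap $\Delta$.

| Noise | Regret |
|---|---|
| Brownian, $b=1/2$ (Lai and Robbins, 1985; Chen and Li, 2023) | $2\sigma^2\Delta^{-1}\log T$ |
| Sub-Gaussian, known $b>1/2$ (Chen and Li, 2023) | $O(1)$ |
| $\sqrt{a\,v(a)}\,\xi$, with $v$ and the symmetric law of $\xi$ unknown (this paper) | $\frac{2}{\Delta J(\xi)}\int_{1/T}^1 v(a)\frac{da}a$ |
| Brownian plus arbitrary jumps (this paper) | $2\sigma^2\Delta^{-1}\log T$ |
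| Pure jumps with density $\lvert x\rvert^{-3}\log^{-2}(1/\lvert x\rvert)$ near $0$ (this paper) | $8\Delta^{-1}\log\log T$ |
| Non-Gaussian stable, gamma, compound Poisson (this paper) | $O(1)$ |

### 1.1 Related Work

The closest work is Chen and Li (2023). We use their model, and their observation that summable allocations can carry infinite information. Lattimore et al. (2014) and Montanari et al. (2026) study divisible resources with Bernoulli or censored feedback. Thananjeyan et al. (2021) study best-arm identification with a known scaling function.

For indivisible resources, the exact theory goes back to Lai and Robbins (1985), Burnetas and Katehakis (1996) and Graves and Lai (1997). Ramdas (2026) characterizes the reward classes in which the Burnetas–Katehakis bound is attainable. His policy, like ours, tests rivals against a comparison arm and then chooses among those retained. These results determine the coefficient of $\log T$, and give only $o(\log T)$ when it vanishes. Formula (1) identifies the rate and the constant in that case too. Bounded regret is also possible with knowledge of the means (Bubeck, Perchet and Rigollet, 2013) or with free observations (Degenne et al., 2018).

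Kaspi and Mandelbaum (1995) and Cohen and Solan (2013) consider discounted bandits driven by continuously observed Lévy processes. We observe one total per arm and period, and we measure regret.

Several of our tools are classical. Stone (1975) showed that the center of an unknown symmetric law can be estimated efficiently. The description of Fisher information through test functions is due to Huber (1964). Tests of symmetry that bet on odd functions appear in Ramdas et al. (2020). The Gaussian approximation of small jumps is studied by Asmussen and Rosiński (2001) and Carpentier et al. (2018), and the Fisher information of Lévy increments by Aït-Sahalia and Jacod (2008). Our divergence estimate uses the exponential tilting method of local limit theory (Richter, 1957).

## 2. Problem Formulation

There are $K\ge2$ arms. In period $t$ the decision maker chooses amounts $A_{ti}\ge0$ with $\sum_iA_{ti}=1$ and observes

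$$Y_{ti}=A_{ti}\mu_i+Z_{ti},\qquad i\in[K].$$

Each arm has a measurable family of noise laws $Z_i(a)$, $a\in[0,1]$, with $Z_i(0)=0$. Given the past and the allocation, the $Z_{ti}$ are independent and $Z_{ti}$ has the law of $Z_i(A_{ti})$. An *instance* consists of the numbers $\mu_i\in\mathbb R$ and the noise families.

**Policy.** A policy maps the history to an allocation, possibly at random. It does not know the horizon. We consider two environments.

- $\mathcal P_{\rm sym}$ contains all instances in which every $Z_i(a)$ is symmetric about zero.
- $\mathcal P_{\rm known}$ contains all instances with one given, known collection of noise families. These need not be symmetric.

**Regret.** Let $\Delta_i=\max_j\mu_j-\mu_i$ and $S_{Ti}=\sum_{t\le T}A_{ti}$. The regret is

$$R_\pi(T)=\sum_i\Delta_i\,\mathbb E S_{Ti}.$$

For centered noise this is the expected loss of reward. We call $\mu_i$ the mean even if the noise is not integrable. A policy is *consistent* over an environment if $R_\pi(T)=o(T^p)$ for every instance in it and every $p>0$.

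We write $f\preceq g$ if for each $\epsilon>0$ there is a $C$ with $f(T)\le(1+\epsilon)g(T)+C$ for all $T$. We write $f\simeq g$ if $f\preceq g$ and $g\preceq f$. For a nondecreasing $w:(0,1]\to[0,\infty)$, put

$$\Gamma_w(T)=\int_{1/T}^1w(a)\,\frac{da}a=\sum_{t=1}^T\frac{w(1/t)}t+O(1).\tag{3}$$

**Fisher Information.** If $X$ has an absolutely continuous density $p$, let $J(X)=\int p'^2/p$. Otherwise let $J(X)=\infty$. We write $J_i(a)=J(Z_i(a))$. We use three standard facts:

- $J(cX)=J(X)/c^2$.
- $J(X+X')\le J(X)$ when $X'$ is independent of $X$.
- $\int(\sqrt{p(x-h)}-\sqrt{p(x)})^2dx\le h^2J(X)/4$.

**Two Reward Structures.** Our bounds match for two kinds of noise. Each comes with a nondecreasing *variance rate* $v$.

- *Scale noise:* $Z(a)=\sqrt{a\,v(a)}\,\xi$, where $\xi$ is symmetric and $v$ is positive and nondecreasing. The scaling $a^b$ with $b\ge1/2$ corresponds to $v(a)=a^{2b-1}$.
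- *Lévy noise:* $Z(a)$ is the value at time $a$ of a Lévy process with Brownian variance $\sigma^2$ and Lévy measure $\nu$. We set
$$v(a)=\sigma^2+\int_{x^2\le a}x^2\,\nu(dx).$$
By Fubini's theorem, $\Gamma_v(T)$ is exactly (2).

We call such noise *regular* if one of the following holds as $a\to0$:

1. $v(a)=O(a^\kappa)$ for some $\kappa>0$.
2. $v(a)=a^{o(1)}$, and in the case of scale noise $J(\xi)<\infty$.

The condition on $v$ holds whenever $\log v(a)/\log a$ has a limit.

**Connection with the Bandit Literature.** A rough calculation explains (1). A consistent policy must hold about $\log t$ units of evidence against a bad arm by period $t$, so it needs about $1/t$ new units per period. Write $1/J(a)=a\,w(a)$. An allocation $a$ supplies about $\Delta^2a/(2w(a))$ units. If $w$ varies slowly, the required allocation is about $2w(1/t)/(\Delta^2t)$, which costs $2/(\Delta J(1/t))$. For Brownian noise $w$ is constant, and we recover the usual logarithm.

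## 3. Gap-dependent Regret Bounds for General Noise

### 3.1 Lower Bound

**Theorem 1.** *Let $\pi$ be consistent over an environment $\mathcal P$. Fix an instance in $\mathcal P$, a suboptimal arm $i$ and $\delta>\Delta_i$. Suppose $\mathcal P$ contains a second instance that differs only in arm $i$ and gives it the mean $\mu_i+\delta$. Let $D(a)$ be the KL divergence from the first reward law of this arm to the second, at allocation $a$. If*

$$D(a)\le\frac{\delta^2a}{2w(a)}\qquad\text{for all }a\in(0,1],\tag{4}$$

*where $w$ is positive and nondecreasing with $w(a)=a^{o(1)}$, then $\mathbb ES_{Ti}\succeq 2\delta^{-2}\,\Gamma_w(T)$ in the first instance.*

The usual change of measure at the single time $T$ gives only the order $w(1/T)\log T$. This can stay bounded while $\Gamma_w(T)$ diverges. We therefore impose the information constraint at all times at once, and weight period $t$ by the price of information near the allocation $1/t$.

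### 3.2 Algorithm

The algorithm keeps a leader and works in epochs $k=1,2,\dots$. Put

$$a_k=e^{-k^2},\qquad n_k=\lceil k^2e^{k^2}\rceil,\qquad L_k=2k+2+\log(4k^7).$$

**Pooled Estimates.** To compute a pooled estimate of arm $i$ in epoch $k$, give it the whole resource for $k^3$ new periods. Return the unique root $u$ of

$$\sum_{s=1}^{k^3}\big[\arctan(Y_s-u)-\mathbb E\arctan Z_i(1)\big]=0.\tag{5}$$

**Audits.** A *score* is an odd function $\psi$ whose derivative is Lipschitz and compactly supported. Enumerate as $\psi_1,\psi_2,\dots$ the scores whose derivative is piecewise linear with rational breakpoints and values.

Let $\mathcal G_k=\{e^{-j/k}:j=0,1,\dots,k^3\}$. A *bet* in epoch $k$ is a triple $(\psi,r,\lambda)$ with $\psi\in\{\psi_1,\dots,\psi_k\}$, $r,\lambda\in\mathcal G_k$ and $\lambda\|\psi\|_\infty\le1/4$. There are at most $4k^7$ bets.

An audit of arm $i$ against a level $\theta$ gives the arm the amount $a_k$ per period and observes $Y_1,Y_2,\dots$. For each bet and each candidate mean $u$, it forms

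$$W_n(u)=\prod_{s=1}^n\Big(1+\lambda\Big[\psi\Big(\frac{a_ku-Y_s}r\Big)-\mathbb E\,\psi\Big(\frac{-Z_i(a_k)}r\Big)\Big]\Big).\tag{6}$$

The arm is *dismissed* at the first $n\le n_k$ at which some bet has $\log W_n(u)\ge L_k$ for all $u\in[\theta,\theta+k]$.

In $\mathcal P_{\rm sym}$ the expectations in (5) and (6) are zero, so nothing about the noise is needed. In $\mathcal P_{\rm known}$ they are known constants.

> **Algorithm 1 (Audit the Rivals).** Start with the leader $\ell=1$. In epoch $k=1,2,\dots$:
>
> 1. Let $\theta$ be a pooled estimate of arm $\ell$.
> 2. For each $i\ne\ell$ in turn, reserve $n_k$ periods and audit $i$ against $\theta$. Arm $i$ receives $a_k$ per period until it is dismissed. The leader receives everything else.
> 3. Compute new pooled estimates of $\ell$ and of the arms not dismissed. The arm with the largest estimate becomes the leader.

A dismissal lasts for one epoch only. The cost of the algorithm is governed by the following notion.

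**Definition 1.** Let $w$ be positive and nondecreasing, with $w(a)\ge\sqrt a$ for small $a$. Put $U_a=Z(a)/\sqrt{a\,w(a)}$. We call $w$ a *variance bound* for $Z$ if for each $\epsilon>0$ there is a score $\psi$ such that, for all small $a$,

$$\mathbb E\,\psi'(U_a)\ge1-\epsilon,\qquad \mathbb E\,\psi(U_a)^2\le1+\epsilon.\tag{7}$$

No moments of $Z$ are required.

**Theorem 2.** *Algorithm 1 has regret $O(\log^2T)$ on every instance of either environment, so it is consistent. If each suboptimal arm $i$ has a variance bound $w_i$, its regret satisfies*

$$R(T)\preceq\sum_{i:\Delta_i>0}\frac2{\Delta_i}\,\Gamma_{w_i}(T).$$

The optimal arm need not be unique.

### 3.3 Analysis of Theorem 2

The main step is to bound the error and the cost of one audit.

**Lemma 1.** *Consider an audit of arm $i$ in epoch $k$, conditionally on the history before it.*

*(a) If $\mu_i\in[\theta,\theta+k]$, the arm is dismissed with probability at most $e^{-2k-2}$.*

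*(b) Let $w$ be a variance bound for $Z_i$, and fix $\Delta>0$ and $\epsilon\in(0,1/40)$. There are $c>0$ and $k_0$ with the following property. If $k\ge k_0$ and $|\theta-\mu_i-\Delta|\le\epsilon\Delta$, then with probability at least $1-3e^{-ck}$ the arm is dismissed after receiving a total amount of at most*

$$\frac{4k\,w(a_k)}{(1-21\epsilon)\Delta^2}.$$

**Sketch of the Proof of Theorem 2.** Unless a pooled estimate fails, the lead stays with bad arms only if an optimal arm is dismissed in every epoch. The probabilities in part (a) multiply, so the leader of epoch $k$ is bad with probability $O(e^{-k^2-k})$. This is summable against the epoch lengths. Under a good leader, the costs in part (b) form a Riemann sum for $2\Gamma_w(T)/\Delta^2$. Appendix A gives the full proofs.

## 4. Exact Regret for Scale and Lévy Noise

We now show that the two bounds meet.

**Theorem 3.** *Fix an instance of $\mathcal P_{\rm sym}$ or $\mathcal P_{\rm known}$ in which every suboptimal arm has regular scale noise or regular Lévy noise. In $\mathcal P_{\rm known}$, assume also that these scale noises are Gaussian. Let $R$ be the regret of Algorithm 1, and let $\pi$ be any policy consistent over the environment. Then*

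$$R(T)\simeq\sum_{i:\Delta_i>0}\frac2{\Delta_i}\,\Lambda_i(T)\preceq R_\pi(T).$$

*Moreover, $\Lambda_i\simeq\Gamma_{v_i}/J(\xi_i)$ for scale noise and $\Lambda_i\simeq\Gamma_{v_i}$ for Lévy noise.*

**Corollary 1.** *In either environment, suppose the suboptimal arms have Lévy noise.*

*(a) The smallest value of $\liminf_T R_\pi(T)/\log T$ over consistent policies is $\sum_{i:\Delta_i>0}2\sigma_i^2/\Delta_i$, and Algorithm 1 attains it as a limit.*

*(b) Algorithm 1 has bounded regret if every suboptimal arm satisfies*

$$\sigma_i=0\qquad\text{and}\qquad\int_{|x|\le1}x^2\log(1/|x|)\,\nu_i(dx)<\infty.\tag{8}$$

*(c) If a suboptimal arm with regular noise violates (8), every consistent policy has unbounded regret.*

Parts (a) and (b) need no regularity.

**Remark 1 (No Price for Adaptation).** For regular Gaussian scale noise and regular symmetric Lévy noise, the answer is the same in both environments. This makes divisibility useful even at $b=1/2$. With an indivisible resource, an unknown Gaussian variance raises the coefficient from $2\sigma^2/\Delta$ to at least $2\Delta/\log(1+\Delta^2/\sigma^2)$ (Burnetas and Katehakis, 1996).

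**Remark 2 (Unknown Asymmetric Noise).** Some knowledge of the noise is necessary. Suppose the environment allows an independent Poisson variable of mean $a\delta$ to be added to the reward. The new law dominates $e^{-a\delta}$ times the old one, so $D(a)\le a\delta$. Theorem 1 with $w=\delta/2$ then forces regret of order at least $\log T$, whatever the original noise.

**Remark 3 (What Regularity Excludes).** Let $\nu$ put mass $N_j/2$ at each of $\pm x_j$, where $N_jx_j^2=1/\log(1/x_j)$. The integral in (8) diverges. At the allocation $a=1/(j(N_1+\dots+N_j))$, jumps of size at least $x_j$ occur with probability at most $1/j$. If $x_j$ decreases fast enough, the remaining jumps have variance at most $a^2/j$. Thus certain arbitrarily small allocations reveal the mean almost exactly.

### 4.1 Analysis of Theorem 3

For the upper bound we need variance bounds.

**Lemma 2.** *The following functions are variance bounds.*

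*(a) For any Lévy noise and any $\gamma\in(0,1)$, $w(a)=v(a^{1-\gamma})+a^{\gamma/2}$.*

*(b) For scale noise with $v(a)=O(a^\kappa)$ and $\kappa\in(0,1]$, $w(a)=a^{\kappa/2}$.*

*(c) For scale noise with $v(a)=a^{o(1)}$ and $J(\xi)<\infty$, $w=v/J(\xi)$.*

For the lower bound we need alternatives satisfying (4). In $\mathcal P_{\rm sym}$, we can mix the reward law with its reflection.

**Lemma 3.** *Let $X$ be symmetric with $J(X)<\infty$, and let $\eta$ be an independent fair $\{0,1\}$ variable. Then $X+2h\eta$ is symmetric about $h$, and $\mathrm{KL}(X\,\|\,X+2h\eta)\le h^2J(X)/2$.*

When the noise is known, the alternative must be a translate. Fisher information alone does not control the divergence to a translate, so we need a further estimate.

**Proposition 1 (Translates of a Lévy Law).** *Consider Lévy noise with $v(a)=a^{o(1)}$. Fix $\gamma\in(0,1)$ and $\delta,\epsilon>0$. There is $z_0>0$ such that, for all $a\in(0,1]$ and $z=\min\{z_0,a^{1+\gamma}\}$,*

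$$J(Z(a))\le\frac{1+\epsilon}{a\,v(z)},\qquad \mathrm{KL}\big(Z(a)\,\|\,Z(a)+a\delta\big)\le(1+\epsilon)\frac{\delta^2a}{2v(z)}.$$

**Sketch of the Proof of Proposition 1.** Removing the jumps larger than $\sqrt z$ can only increase both quantities. After normalization, the remaining variable has a log-density of curvature $-1+o(1)$ on a window whose width is a power of $1/z$. Outside the window we need a lower bound on the density. We get it by applying the same window estimate to still smaller jumps, with a cutoff that depends on the point. Appendix B gives the full proofs.

## 5. Conclusion

For regular scale and Lévy noise, the value of dividing a resource is measured by the series $\sum_t1/J_i(1/t)$. Its partial sums give the optimal regret with the exact constant, and its convergence decides whether the regret can be bounded. For symmetric noise, the policy need not know the series.

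The results are asymptotic, and their additive constants depend on the instance. Two questions remain. The first is whether one policy can attain (1) together with the optimal gap-independent regret. The second is to find the exact regret when $v$ is not nondecreasing, so that the policy must also learn whether to pool or divide. This includes $b<1/2$, where ordinary bandit algorithms have the optimal order (Chen and Li, 2023) and we prove only $O(\log^2T)$ for Algorithm 1.

## Appendix A. Proofs in Section 3

Positive constants $C$ and $c$ may depend on the instance, the policy and fixed parameters such as $\epsilon$. They never depend on $t$, $T$, $k$ or $a$. We often use the substitution

$$\int_{1/T}^1w(a^\beta)\,\frac{da}a=\frac{\Gamma_w(T^\beta)}\beta,\qquad\beta>0.\tag{9}$$

**Proof of Theorem 1.** Fix $\epsilon\in(0,1)$. Put $\phi(a)=a/w(a)$, $\phi(0)=0$ and $x_t=\mathbb E\,\phi(A_{ti})$.

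*Step one: the information needed by each period.* By the chain rule and (4), the divergence $\mathrm{KL}_t$ between the laws of the first $t$ periods under the two instances is at most $\frac{\delta^2}2\sum_{s\le t}x_s$.

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Apply it to $E=\{S_{ti}>t/2\}$. Writing $R'_\pi$ for the regret in the second instance, we get

$$R_\pi(t)+R'_\pi(t)\ge\frac t4\min\{\Delta_i,\delta-\Delta_i\}\,e^{-\mathrm{KL}_t}.$$

By consistency, the left side is at most $Ct^\epsilon$. With $\beta=2(1-\epsilon)/\delta^2$, it follows that

$$\sum_{s\le t}x_s\ge\beta\log(t+1)-C\qquad\text{for all }t\ge1.\tag{10}$$

*Step two: the price of information.* Let $\alpha_t=t^{-1-\epsilon}$, $w_t=w(\alpha_t)$ and $\eta_t=\sup_{a\le\alpha_t}\phi(a)$. Since $w(a)=a^{o(1)}$, we have $\eta_t=O(t^{-1-\epsilon/2})$. For every $a\in[0,1]$,

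$$a\ge w_t\,(\phi(a)-\eta_t).$$

Indeed, the right side is nonpositive if $a\le\alpha_t$, and $w(a)\ge w_t$ otherwise. Therefore $\mathbb ES_{Ti}\ge\sum_{t\le T}w_tx_t-C$.

*Step three: summation by parts.* Let $y_t=\beta\log((t+1)/t)$. By (10), all partial sums of $x_t-y_t$ are at least $-C$. The weights $w_t$ are positive and nonincreasing, so summation by parts gives $\sum_{t\le T}w_t(x_t-y_t)\ge-Cw_1$. Finally, by (9),

$$\sum_{t\le T}w_ty_t\ge\beta\int_1^Tw(s^{-1-\epsilon})\,\frac{ds}s=\frac{\beta\,\Gamma_w(T^{1+\epsilon})}{1+\epsilon}\ge\frac{\beta\,\Gamma_w(T)}{1+\epsilon}.$$

Since $\epsilon$ is arbitrary, the theorem follows. ∎

**Proof of Lemma 1.** View the observations as an initial segment of an i.i.d. sequence $Y_s=a\mu_i+Z_s$, where $a=a_k$.

(a) Each factor in (6) lies in $[1/2,3/2]$, and it has mean one when $u=\mu_i$. So $W_n(\mu_i)$ is a positive martingale of mean one. By Ville's maximal inequality, it ever reaches $e^{L_k}$ with probability at most $e^{-L_k}$. Dismissal requires this for one of at most $4k^7$ bets, and a union bound proves the claim.

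(b) All statements below hold for large $k$, uniformly in the allowed $\theta$.

*Step one: choosing a bet.* Let $r_0=\sqrt{a\,w(a)}$, so that $a^{3/4}\le r_0\le C\sqrt a$. Choose $r\in\mathcal G_k$ with $r_0\le r\le e^{1/k}r_0$.

Take a score satisfying (7). It and its derivative can be approximated uniformly by a member $\psi$ of our list, chosen independently of $k$. The functions $\psi'$ and $\psi^2$ are even, Lipschitz, and constant outside a bounded interval. Multiplying their argument by $r_0/r\to1$ therefore changes them by $o(1)$ uniformly.

Put $X_s=-Z_s/r$ and $f=\psi-\mathbb E\psi(X_1)$. For a close enough approximation,

$$\mathbb Ef(X_1)=0,\qquad\mathbb Ef'(X_1)\ge1-2\epsilon,\qquad\mathbb Ef(X_1)^2\le1+2\epsilon.$$

For $u\in[\theta,\theta+k]$ we have $(au-Y_s)/r=X_s+h$, where $h=a(u-\mu_i)/r$ lies between

$$h_0=(1-\epsilon)a\Delta/r\qquad\text{and}\qquad h_1=a^{1/4}(2\Delta+k).$$

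Here $h_0\ge c\sqrt a\ge a$ and $h_1\to0$. Choose $\lambda\in\mathcal G_k$ with $e^{-1/k}h_0\le\lambda\le h_0$. Then $(\psi,r,\lambda)$ is a bet.

*Step two: three averages.* Let

$$n=\Big\lceil\frac{2L_k}{(1-18\epsilon)h_0^2}\Big\rceil,$$

so that $n\ge nh_0^2\ge4k$. The functions $f$ and $f'$ are bounded uniformly in $k$. By Hoeffding's inequality, with probability at least $1-3e^{-ck}$,

$$\frac1n\sum_{s\le n}f(X_s)\ge-\epsilon h_0,\qquad\frac1n\sum_{s\le n}f'(X_s)\ge1-3\epsilon,\qquad\frac1n\sum_{s\le n}f(X_s)^2\le1+3\epsilon.$$

*Step three: dismissal.* Work on this event. Since $f'$ and $f^2$ are Lipschitz, for all $h\in[h_0,h_1]$ we have

$$\frac1n\sum_{s\le n}f(X_s+h)\ge-\epsilon h_0+(1-3\epsilon)h-Ch^2\ge(1-5\epsilon)h_0$$

and $\frac1n\sum_{s\le n}f(X_s+h)^2\le1+4\epsilon$. For small $|x|$, $\log(1+x)\ge x-(1+\epsilon)x^2/2$. Hence, for all $u\in[\theta,\theta+k]$,

$$\frac1n\log W_n(u)\ge(1-5\epsilon)\lambda h_0-(1+6\epsilon)\frac{\lambda^2}2\ge(1-18\epsilon)\frac{h_0^2}2\ge\frac{L_k}n.$$

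The resource used by time $n$ is at most

$$an=(1+o(1))\frac{4k\,w(a)}{(1-18\epsilon)(1-\epsilon)^2\Delta^2}\le\frac{4k\,w(a)}{(1-21\epsilon)\Delta^2}.$$

This is $O(k)$, whereas $an_k\ge k^2$. So $n\le n_k$, and the arm is dismissed by time $n$. ∎

**Proof of Theorem 2.** We may assume that some arm is suboptimal.

*Step one: pooled estimates.* Fix $\eta>0$. The root $\hat\mu_i$ of (5) is at least $\mu_i+\eta$ only if

$$\sum_{s\le k^3}\big[\arctan(Z_s-\eta)-\mathbb E\arctan Z_i(1)\big]\ge0.$$

The terms are bounded, i.i.d. and of strictly negative mean. Hoeffding's inequality, applied also to the other tail, gives

$$\mathbb P(|\hat\mu_i-\mu_i|\ge\eta)\le2e^{-ck^3}.\tag{11}$$

Each estimate uses new samples, so (11) holds conditionally on the past.

*Step two: epochs with a suboptimal leader.* Let $p_k$ be the probability that epoch $k$ starts with a suboptimal leader. Let $\eta$ be half the smallest positive gap, and fix an optimal arm $i^*$. Suppose all pooled estimates of epoch $k$ have error less than $\eta$.

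If the leader is optimal, so is the next one. If it is suboptimal and $k$ is large, then $\mu_{i^*}\in[\theta,\theta+k]$, and the next leader is optimal unless $i^*$ is dismissed. By Lemma 1(a) and (11), for large $k$,

$$p_{k+1}\le e^{-2k-2}p_k+Ce^{-ck^3}.$$

Thus $q_k=e^{k^2+k}p_k$ satisfies $q_{k+1}\le q_k+Ce^{(k+1)(k+2)-ck^3}$, so it is bounded. Epoch $k$ lasts at most $Ck^2e^{k^2}$ periods. The expected regret of all epochs with a suboptimal leader is therefore at most $C\sum_kk^2e^{-k}<\infty$.

*Step three: epochs with an optimal leader.* In such an epoch, a suboptimal arm receives at most $a_kn_k+k^3\le3k^3$. Epoch $k$ lasts at least $e^{k^2}$ periods, so the first $T$ periods lie within the first $\bar k=\lfloor\sqrt{\log T}\rfloor+1$ epochs. This proves $R(T)=O(\bar k^4)=O(\log^2T)$.

Now let $w$ be a variance bound for a suboptimal arm $i$. By (11), $|\theta-\mu_i-\Delta_i|\le\epsilon\Delta_i$ except with probability $2e^{-ck^3}$. A dismissed arm takes no part in step 3 of the algorithm. By Lemma 1(b), the expected amount given to arm $i$ in the epoch is at most

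$$\frac{4k\,w(a_k)}{(1-21\epsilon)\Delta_i^2}+Ck^3e^{-ck}.\tag{12}$$

The second term is summable in $k$.

*Step four: the Riemann sum.* The function $G(x)=\int_0^xw(e^{-y})\,dy$ is concave, with $G(0)=0$ and $G(\log T)=\Gamma_w(T)$. Monotonicity gives $(2k-1)w(a_k)\le G(k^2)-G((k-1)^2)$. So, for $T\ge2$,

$$\sum_{k\le\bar k}(2k-1)w(a_k)\le G(\bar k^2)\le\frac{\bar k^2}{\log T}\,\Gamma_w(T).$$

Both $2k/(2k-1)$ and $\bar k^2/\log T$ tend to one. Hence $\sum_{k\le\bar k}4k\,w(a_k)\preceq2\Gamma_w(T)$. Multiply (12) by $\Delta_i$ and sum over $k$ and $i$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## Appendix B. Proofs in Section 4

**Proof of Lemma 2.** We first note that (7) holds if $U_a-U_a'\to0$ in probability for some $U_a'$ with $\mathbb EU_a'^2\le1$. Take a score with $0\le\psi'\le1$ and $\psi'=1$ on $[-M,M]$. Then $\mathbb E\psi(U_a')^2\le1$, and Chebyshev's inequality gives $\mathbb E\psi'(U_a')\ge1-M^{-2}$. Since $\psi'$ and $\psi^2$ are bounded and Lipschitz, passing to $U_a$ changes these expectations by $o(1)$. A large $M$ gives (7).

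(a) Let $\varrho=a^{(1-\gamma)/2}$. The Lévy–Itô decomposition gives $Z(a)=Z'+Z''+d$, with the following parts.

- $Z'$ consists of the Brownian part and the compensated jumps of size at most $\varrho$. It is centered, with variance $a\,v(a^{1-\gamma})\le a\,w(a)$.
- $Z''$ is the sum of the larger jumps. It is nonzero with probability at most $a\,\nu(|x|>\varrho)\le Ca/\varrho^2=Ca^\gamma$.
- $d$ is deterministic, with $|d|\le Ca+a\int_{\varrho<|x|\le1}|x|\,\nu(dx)\le Ca^{(1+\gamma)/2}$.

Since $\sqrt{a\,w(a)}\ge a^{1/2+\gamma/4}$, we may take $U_a'=Z'/\sqrt{a\,w(a)}$.

(b) Here $U_a\to0$ in probability, so we may take $U'_a=0$.

(c) Here $U_a=\sqrt{J(\xi)}\,\xi$ has a fixed even density $p$ with Fisher information one. The function $g=-p'/p$ is odd and has norm one in $L^2(p)$. Approximate it in $L^2(p)$ by smooth, odd, compactly supported functions $\psi$. Then $\int\psi^2p\to1$, and integration by parts gives $\int\psi'p=\int\psi gp\to1$. ∎

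**Proof of Lemma 3.** Let $p$ be the density of $X$, $q=p(\cdot-2h)$ and $m=(p+q)/2$. Then $m$ is the density of $X+2h\eta$. Reflection about $h$ exchanges $p$ and $q$. So $m$ is symmetric about $h$, and

$$2\,\mathrm{KL}(p\|m)=\int\Big(p\log\frac pm+q\log\frac qm\Big).$$

For $|y|\le1$,

$$(1+y)\log(1+y)+(1-y)\log(1-y)\le2-2\sqrt{1-y^2}.$$

To see this, note that both sides and their first derivatives vanish at zero, while their second derivatives are $2(1-y^2)^{-1}$ and $2(1-y^2)^{-3/2}$. Take $y=(p-q)/(p+q)$, multiply by $m$ and integrate. This gives $2\,\mathrm{KL}(p\|m)\le\int(\sqrt p-\sqrt q)^2\le h^2J(X)$. ∎

**Proof of Proposition 1.** Call $(a,z)$ *admissible* if $0<z\le a^{1+\gamma}\le1$. All limits below are taken as $z\to0$, uniformly over admissible $a$. All inequalities are asserted for small $z$, with constants independent of $a$ and $z$.

Let $X=X_{a,z}$ be the Brownian part of $Z(a)$ plus its compensated jumps of size at most $\sqrt z$, divided by $\sqrt{a\,v(z)}$. It has mean zero and variance one. Since $z/a\le z^{\gamma/2}$ and $v(z)=z^{o(1)}$, its jumps are bounded by

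$$\rho=\sqrt{\frac z{a\,v(z)}}\le z^{\gamma/5}.$$

Put $B=z^{-\gamma/20}$, so that $\rho B^3\to0$. Put also $h=\delta\sqrt{a/v(z)}$, which satisfies $c\sqrt z\le h\le B$.

The variable $Z(a)$ is $\sqrt{a\,v(z)}\,X$ plus an independent variable. By the convolution inequality for $J$ and data processing for KL, it suffices to show

$$J(X)\to1,\qquad\mathrm{KL}(X\,\|\,X+h)\le(1+o(1))\,h^2/2.\tag{13}$$

*Step one: the transform.* Let $s^2$ and $\tilde\nu$ be the Gaussian variance and the Lévy measure of $X$, so that $s^2+\int x^2\tilde\nu(dx)=1$. For complex $\zeta$ we have $\mathbb Ee^{\zeta X}=e^{\chi(\zeta)}$, where

$$\chi(\zeta)=\frac{s^2\zeta^2}2+\int(e^{\zeta x}-1-\zeta x)\,\tilde\nu(dx).$$

Expanding the exponential gives

$$|\chi(\zeta)-\zeta^2/2|\le\rho|\zeta|^3\qquad\text{for }|\zeta|\le1/\rho.\tag{14}$$

Let $\tau,u$ be real with $|\tau|\le1/\rho$ and $|u|\ge1$. We have $e^{\tau x}\ge1/3$ on the support of $\tilde\nu$, and $1-\cos y\ge y^2/3$ for $|y|\le1$. Therefore

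$$\chi(\tau)-\operatorname{Re}\chi(\tau+\mathrm iu)=\frac{s^2u^2}2+\int e^{\tau x}(1-\cos ux)\,\tilde\nu(dx)\ge\frac{u^2}9\cdot\frac{v(\min\{z,\,a\,v(z)/u^2\})}{v(z)}.$$

The last ratio equals one if $|u|\le1/\rho$. If $|u|>1/\rho\ge z^{-\gamma/5}$, then $a\,v(z)\ge z\ge|u|^{-5/\gamma}$. The ratio is then at least $v(|u|^{-2-5/\gamma})/v(1)$. This exceeds $1/|u|$, because $v(a)=a^{o(1)}$ and $|u|$ is large. In both cases,

$$\big|e^{\chi(\tau+\mathrm iu)-\chi(\tau)}\big|\le e^{-|u|/9}.\tag{15}$$

*Step two: the density on a wide window.* By (15), $X$ has a smooth density $p$. For $|\tau|\le2B$, Fourier inversion gives the tilted density

$$p_\tau(x):=e^{\tau x-\chi(\tau)}p(x)=\frac1{2\pi}\int e^{\chi(\tau+\mathrm iu)-\chi(\tau)-\mathrm iux}\,du.$$

By (15), $p_\tau$, $p_\tau'$ and $p_\tau''$ are bounded by an absolute constant.

Now set $x=\tau$. By (14), the exponent tends to $-u^2/2$, uniformly for bounded $u$ and $|\tau|\le2B$. Together with (15), this gives

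$$\big(p_\tau(\tau),\,p_\tau'(\tau),\,p_\tau''(\tau)\big)\to(1,0,-1)/\sqrt{2\pi}$$

uniformly. Let $\varphi$ be the standard normal density. Using $\chi(\tau)=\tau^2/2+o(1)$, we obtain, uniformly on $|x|\le2B$,

$$p(x)=(1+o(1))\varphi(x),\qquad(\log p)'(x)=-x+o(1),\qquad(\log p)''(x)=-1+o(1).\tag{16}$$

*Step three: Fisher information.* A nonnegative function $g$ on $\mathbb R$ with $|g''|\le C$ satisfies $g'^2\le2Cg$, because the quadratic $g(x)+g'(x)y+Cy^2/2$ is nonnegative in $y$. Apply this to $p_\tau$ with $\tau=\pm1$. It gives $(p'+\tau p)^2/p\le Ce^{-\tau x}$. The bound on $p_\tau$ gives $p\le Ce^{-\tau x}$. Hence $p'^2/p\le Ce^{-|x|}$. By (16) and dominated convergence, $J(X)\to\int x^2\varphi=1$.

*Step four: a global lower bound on the density.* Fix any real $x$. Put $y=B+|x|$ and $z'=y^{-40/\gamma}\le z$. The pair $(a,z')$ is admissible, and its window parameter is $B'=y^2$. Write

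$$X=\omega X_{a,z'}+X'',\qquad\omega^2=v(z')/v(z).$$

Here $X''$ is independent of $X_{a,z'}$, centered, and of variance at most one. Also $y^{-2}\le\omega^2\le1$, because $v(z')=y^{-o(1)}$.

With probability at least $3/4$ we have $|X''|\le2$, and then $|x-X''|/\omega\le y^2=B'$. Applying (16) to $X_{a,z'}$ gives $p(x)\ge\frac38\varphi(y^2)$. Thus

$$\log p(x)\ge-(B+|x|)^4\qquad\text{for all }x.\tag{17}$$

*Step five: the divergence.* For $|x|\le B$, Taylor's formula and (16) give

$$\log\frac{p(x)}{p(x-h)}=h\,\frac{p'(x)}{p(x)}+(1+o(1))\frac{h^2}2.$$

The integral of this against $p$ over $[-B,B]$ is at most $h\,p(B)+(1+o(1))h^2/2$. Moreover $h\,p(B)\le Be^{-B^2/2}$.

For $|x|>B$, the logarithm is at most $Cx^4$, by (17) and the bound $p\le C$. From (14) we get $\mathbb EX^8\le C$ and, by Chernoff's bound, $\mathbb P(|X|>B)\le3e^{-B^2/2}$. By the Cauchy–Schwarz inequality, this region contributes at most $Ce^{-B^2/4}$.

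Both error terms are $o(z)$, and hence $o(h^2)$. This proves (13). ∎

**Proof of Theorem 3.** Fix a suboptimal arm and drop its index. Let $F=\Gamma_v$ for Lévy noise and $F=\Gamma_v/J(\xi)$ for scale noise.

*Step one: the upper bound.* For Lévy noise, the variance bound in Lemma 2(a) satisfies $\Gamma_w\le F/(1-\gamma)+2/\gamma$, by (9). In case (b) of that lemma $\Gamma_w$ is bounded, and in case (c) it equals $F$. Since $\gamma$ is arbitrary, Theorem 2 gives

$$R\preceq\sum_{i:\Delta_i>0}2F_i/\Delta_i.$$

This step does not use regularity for Lévy noise.

*Step two: the lower bound.* We show that $\mathbb ES_T\succeq2F(T)/\Delta^2$ under any consistent policy. If $v(a)=O(a^\kappa)$, then $F$ is bounded and there is nothing to prove. Suppose $v(a)=a^{o(1)}$, and fix $\delta>\Delta$. There are three cases.

- For Lévy noise, raise the mean by $\delta$ and keep the noise. This stays within either environment. By Proposition 1, (4) holds with $w(a)=v(\min\{z_0,a^{1+\gamma}\})/(1+\epsilon)$. By (9), $\Gamma_w\ge F/((1+\gamma)(1+\epsilon))-C$.
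- For Gaussian scale noise, the same translation gives equality in (4) with $w=v/J(\xi)$.
- For general scale noise in $\mathcal P_{\rm sym}$, use the reward $a\mu+Z(a)+2a\delta\eta$, where $\eta$ is an independent fair $\{0,1\}$ variable. It is symmetric about $a(\mu+\delta)$. Lemma 3 with $h=a\delta$ gives (4) with $w=v/J(\xi)$.

In each case we apply Theorem 1. Since $\delta>\Delta$ and $\gamma,\epsilon>0$ are arbitrary, the claim follows. It applies in particular to Algorithm 1, which is consistent.

*Step three: $F\simeq\Lambda$.* For scale noise, $1/J(Z(a))=a\,v(a)/J(\xi)$, and the claim follows from (3).

For Lévy noise, take $w$ from Lemma 2(a). If $J(U_a)$ is finite, integration by parts and the Cauchy–Schwarz inequality give

$$(\mathbb E\psi'(U_a))^2\le J(U_a)\,\mathbb E\psi(U_a)^2.$$

By (7), $1/J(Z(a))\le(1+o(1))\,a\,w(a)$. This also holds trivially when the information is infinite. In the other direction, if $v(a)=a^{o(1)}$, Proposition 1 gives $1/J(Z(a))\ge(1-o(1))\,a\,v(a^{1+\gamma})$.

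Sum these bounds over $a=1/t$, use (3) and (9), and let $\gamma\to0$. We get $\Lambda\preceq F$ and $F\preceq\Lambda$. If $v(a)=O(a^\kappa)$, the second relation holds because $F$ is bounded. ∎

**Proof of Corollary 1.** Since $v(a)\to\sigma^2$ as $a\to0$, we have $\Gamma_v(T)/\log T\to\sigma^2$. By (2) and monotone convergence, $\Gamma_v$ is bounded exactly when (8) holds.

Step one of the previous proof gives (b) and the upper bound in (a). Step two treats one arm at a time, so it gives (c). It also gives the lower bound in (a), because noise with $\sigma_i>0$ is always regular and arms with $\sigma_i=0$ contribute nothing to that bound. ∎
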